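# The packing bound for the Pallet Loading Problem is almost always optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Amaral found that the packing bound for the Pallet Loading Problem, which comes from a linear programming relaxation, was optimal on all but ten of their 4276 test instances. We ask whether this behaviour persists on large instances, and prove that it does. For almost every shape of box, if a random pallet with an arbitrary fixed density is enlarged by a factor $n$, then the packing bound equals the optimum with probability tending to one. The same holds for a weaker bound which, for integer data, is computable in time polynomial in the binary encoding length. Both results extend to uniformly random integer instances with sufficiently fine data. In contrast, for almost every box and uniformly distributed pallets, the success probabilities of the area, Barnes and Isermann bounds do not tend to one.

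*Keywords:* Packing; Pallet loading; Probabilistic analysis; Continued fractions

## 1. Introduction

An instance $(L,W,a,b)$ of the Pallet Loading Problem (PLP) asks for the largest number of $a\times b$ boxes that fit into an $L\times W$ pallet, with their edges parallel to those of the pallet. We allow real data, assume $L,W\ge a\ge b>0$, and denote the optimum by OPT. For integer data the number of boxes can be exponential in the input length, and no polynomial algorithm is known. Silva et al. (2016) survey the problem.

Letchford and Amaral (2001) ranked the known upper bounds and reported that the *packing bound* was nearly always optimal. Their instances had fewer than 60 boxes. Martins and Dell (2008) carried out an extensive study of instances with up to 100 boxes, and Friedrich (2026) settled one with 1038 boxes by a dual certificate. The closest theoretical result is due to Barnes (1979), whose bound is attained for a fixed box with integer sides once both sides of the pallet are large enough. Reid (2008) treats perfect packings in a similar regime. These theorems do not cover the case in which the box is measured finely compared with the size of the pallet.

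Our purpose is to decide whether "almost always optimal" is a property of the packing bound or merely of small instances. There is reason for doubt: a large pallet holds about $n^2$ boxes, and exactness leaves no room for the loss of even one.

We define an explicit number $R$, with $\lfloor R\rfloor$ computable in polynomial time for integer data, such that

$$\mathrm{OPT}\le\text{packing bound}\le\lfloor R\rfloor .$$

Our main result is that, for almost every ratio $a/b$, both inequalities are equalities with probability tending to one, when $(L,W)$ is $n$ times a random vector with a fixed density. The same holds for uniformly random integers $a,b\le S$ and $L,W\le nS$, provided that $n\to\infty$ and $S/n^2\to\infty$. We know of no earlier result that determines the optimum of almost all large instances in either model.

The paper is organised as follows. Section 2 recalls the bounds and defines $R$. Section 3 describes a typical instance. Section 4 constructs the packings that we need. Section 5 proves the main result and shows that the other bounds tested by Letchford and Amaral do not share this property. Section 6 concludes.

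## 2. Upper bounding procedures

### 2.1. The packing bound and relaxed instances

A *fractional packing* assigns non-negative weights to finitely many half-open boxes in the pallet, so that no point is covered with weight more than 1. The packing bound is the supremum of the total weight, rounded down.

A *partition* of $L$ is a pair $(i,j)$ of non-negative integers with $ia+jb\le L$. Its *length* is $ia+jb$ and its *slack* is $L-ia-jb$. We apply these two terms also to points of $\Pi_L$, the convex hull of the partitions. An instance $(L^*,W^*,a^*,b^*)$ is a *relaxation* if every partition of $L$ or $W$ remains a partition of $L^*$ or $W^*$, respectively. The following fact is standard for packings.

**Lemma 1.** *Passing to a relaxation decreases neither* OPT *nor the value of the best fractional packing.*

**Proof.** Let $\varphi(x)=\max\{ia^*+jb^*: ia+jb\le x\}$. This function is non-decreasing, with $\varphi(x+a)\ge\varphi(x)+a^*$, $\varphi(x+b)\ge\varphi(x)+b^*$, $\varphi(L)\le L^*$ and $\varphi(W)\le W^*$. Replace a box with lower left corner $(x,y)$ by a new box of the same orientation at $(\varphi(x),\varphi(y))$. If some new boxes share a point, then the old ones intersect pairwise, and so share a point too. □

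For integer data, the same map with $(a^*,b^*)=(a,b)$ moves all boxes to integer positions. Our definition therefore agrees with the usual linear program.

Let $L'$ and $W'$ be the greatest lengths of partitions of $L$ and $W$. Replacing $L,W$ by $L',W'$ is the *perfect partition reduction*. By Lemma 1 it preserves OPT.

### 2.2. The Barnes bound

From now on we scale so that $b=1$. For $c>0$, let $r=L\bmod c$ and $s=W\bmod c$, and put

$$B_c=\min\{rs,\ (c-r)(c-s)\},\qquad \beta(L,W,a)=\max\{B_a,B_1\}/a .$$

Note that $\beta$ is continuous. The *area bound* is $\lfloor LW/a\rfloor$ and the *Barnes bound* is $\lfloor LW/a-\beta\rfloor$. The next lemma is a real version of Theorem 2 of Letchford and Amaral (2001).

**Lemma 2.** *Every fractional packing has weight at most $LW/a-\beta(L,W,a)$.*

**Proof.** Let $c\in\{a,1\}$. If $B_c=0$, compare areas. Otherwise let $u$ be the $c$-periodic function equal to $1/r$ on $[0,r)$ and to $-1/(c-r)$ on $[r,c)$. Define $v$ likewise from $s$. The function $1-B_cu(x)v(y)$ is non-negative. Its integral is $a$ over each box and $LW-B_c$ over the pallet. □

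### 2.3. A combined bound

Minimising the area bound over equivalent or relaxed instances is an idea of Dowsland (1984, 1985) and Exeler (1991). For $t>0$ define

$$h_L(t)=\max\{it+j:(i,j)\in\Pi_L\},\qquad \Phi(t)=h_L(t)h_W(t)/t .$$

The smallest relaxation with a $t\times1$ box is $(h_L(t),h_W(t),t,1)$. As $h_L(t),h_W(t)\ge\max\{t,1\}$, the function $\Phi$ has a least minimiser $t^*$. Put

$$A=\Phi(t^*),\qquad R=A-\beta\big(h_L(t^*),h_W(t^*),t^*\big).$$

Thus $\lfloor A\rfloor$ is the best area bound given by any relaxation, and $\lfloor R\rfloor$ is the Barnes bound of a relaxation that attains it.

**Theorem 1.** *The packing bound is at most $\lfloor R\rfloor$. For integer data, $\lfloor R\rfloor$ can be computed in time polynomial in the binary encoding length.*

**Proof.** The first claim follows from Lemmas 1 and 2. The vertices of $\Pi_L$ and $\Pi_W$ can be listed in polynomial time (Harvey, 1999). They divide $(0,\infty)$ into polynomially many intervals with rational ends, on each of which $\Phi(t)=(it+j)(ft+g)/t$. So $t^*$ is an end of an interval or has the form $\sqrt{jg/(if)}$. The remaining comparisons and roundings involve only quadratic irrationals of polynomial size. □

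The inequality can be strict. For the instance $(14,13,4,3)$ we have $t^*=3/2$ and $R=15$, while the packing bound is 14.

## 3. Typical instances

Write the convergents of an irrational $a>1$ as $q_k/p_k$, and let $\eta_k=p_ka-q_k$. The $\eta_k$ alternate in sign, and $1/(2p_{k+1})<|\eta_k|<1/p_{k+1}$. Call $a$ *typical* if:

- **(T1)** $(\log p_k)/k$ has a finite positive limit;
- **(T2)** for each $\varepsilon>0$ and all large $x$, there is a $k$ with $p_k=x^{1+o(1)}$ and $0<q_k\eta_k<\varepsilon$.

Almost every $a$ is typical. Property (T1) is the Khinchin–Lévy theorem. The Gauss map is mixing, so its square is ergodic (see Billingsley, 1965, for these facts). Hence the even $k$ whose next partial quotient exceeds a given bound have positive density. With (T1), this gives (T2).

Fix a typical $a$. For $p_k$ consecutive integers $i$, the numbers $ia$ meet every arc of length $3/p_k$ modulo 1. So (T1) implies that, uniformly in $x$,

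$$\text{any } m \text{ consecutive integers include an } i \text{ with } (x-ia)\bmod 1\le m^{-1+o(1)}. \tag{1}$$

Let $\mathbb T=(\mathbb R/a\mathbb Z)\times(\mathbb R/\mathbb Z)$, with the maximum distance, and let $\pi:\mathbb R\to\mathbb T$ be the natural map. Thus $|\pi(x)|$ is small when $x$ is close both to a multiple of $a$ and to an integer. We write $\beta(L,W)$ for $\beta(L,W,a)$ and regard it also as a continuous function on $\mathbb T^2$.

Unless stated otherwise, $(L,W)=n(\lambda_1,\lambda_2)$, where $(\lambda_1,\lambda_2)$ is uniform on a fixed closed rectangle in $(0,\infty)^2$ with sides parallel to the axes. By Weyl's criterion, $(\pi(L),\pi(W))$ is asymptotically uniform on $\mathbb T^2$.

Call $L$ *regular* if no partition $(i,j)$ of $L$ has both slack at most $n^{-0.995}$ and $\min\{i,j\}\le n^{0.99}$. A union bound shows that $L$ and $W$ are regular with probability $1-O(n^{-0.005})$.

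**Lemma 3.** *Let $L$ and $W$ be regular and $n$ large. Then $R=A-\beta(L,W)+o(1)$. Moreover, there are points $(i,j)\in\Pi_L$ and $(f,g)\in\Pi_W$, at least one of them integral, with the following properties, where $L^-=ia+j-n^{-1.05}$ and $W^-=fa+g-n^{-1.05}$.*

*(a) Both slacks are at most $n^{-1+o(1)}$, all of $i,j,f,g$ exceed $n^{0.99}$, and $j/L=fa/W+o(1/n)$.*

*(b) $L^-W^-/a\ge A-o(1)$.*

*(c) Every real point $(i',j')$ with $i'\ge0$, $|j'-j|\le n^{0.91}$ and $i'a+j'\le L^-$ is a convex combination of partitions of $L$ whose second coordinates are at most $L-n^{0.98}$. The same holds for $W$.*

**Proof.** By (1), $L$ has a partition with $ia\ge2L/3$ and one with $j\ge2L/3$, both of slack at most $n^{-1+o(1)}$. So has $W$. For $z\ge0$, use the first kind when $t=a(1+z)$ and the second when $t=a/(1+z)$. In both cases

$$\Phi(t)\ge\frac{LW}{a}\cdot\frac{(1+2z/3-e)^2}{1+z},\qquad e=n^{-2+o(1)}.$$

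Since $\Phi(a)\le LW/a$, the minimiser has $z\le6e$. Thus $|t^*-a|\le n^{-2+o(1)}$.

For any $t$ this close to $a$, we have $|h_L(t)-L|\le n^{-1+o(1)}$, and every partition attaining $h_L(t)$ has slack at most $n^{-1+o(1)}$. By regularity, both its coordinates exceed $n^{0.99}$. The formula for $R$ follows from the continuity and periodicity of $\beta$.

Consider the faces of $\Pi_L$ and $\Pi_W$ on which $h_L=h_L(t^*)$ and $h_W=h_W(t^*)$ are attained. The one-sided derivatives of $\log\Phi$ at $t^*$ show that $i/h_L+f/h_W-1/t^*$ is non-positive when $i$ and $f$ are least on these faces, and non-negative when they are greatest. Move first along one face and then along the other. This finds a zero at which one of the two points is a vertex. There,

$$j/h_L=ft^*/h_W,\qquad it^*/h_L=g/h_W .$$

This proves (a). It also gives $if(t^*)^2=jg$, so $t^*$ minimises $(it+j)(ft+g)/t$. Evaluating at $t=a$ proves (b).

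For (c), the convex hull in question contains $(i,j)$ and is closed under decreasing either coordinate towards zero. By (1) it contains two partitions of slack at most $n^{-0.98+o(1)}$, with first coordinates in $[n^{0.98},2n^{0.98}]$ and $[L/a-n^{0.98},L/a]$. Their second coordinates lie on opposite sides of $j$, at distance at least $n^{0.99}/2$. Moving a fraction at most $2n^{-0.08}$ of the way towards one of them reaches any required $j'$, and increases the slack by less than $n^{-1.05}$. □

Next we show that $R$ is seldom close to an integer. Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$.

**Lemma 4.** *Let $\mathcal E_n$ be sets of pallets such that, for each fixed integer $k\ge1$, the probability that exactly one of $(L,W)$ and $(L,W+ka)$ lies in $\mathcal E_n$ tends to zero. For each continuous $\psi$ on $\mathbb T^2$ and each integer $m\ne0$,*

$$\mathbb E\big[\mathbf 1_{\mathcal E_n}\,\psi(\pi(L),\pi(W))\,\mathrm e(mR)\big]\to0 .$$

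*In particular, the fractional part $\{R\}$ is asymptotically uniform, and asymptotically independent both of $\mathcal E_n$ and of $(\pi(L),\pi(W))$.*

**Proof.** By Lemma 3 we may replace $R$ by $A$, and we may then take $\psi$ to be a character. Call the resulting integrand $X(L,W)$.

Suppose that $L$, $W$ and $W+ka$ are regular. For $t$ within $n^{-2+o(1)}$ of $a$, a partition attaining $h_{W+ka}(t)$ has first coordinate at least $k$. Hence $h_{W+ka}(t)=h_W(t)+kt$. So replacing $W$ by $W+ka$ increases $A$ by $kL+o(1)$.

It follows that, with probability tending to one,

$$X(L,W+ka)=\zeta^k\,\mathrm e(mkL)\,X(L,W)+o(1),$$

where $\zeta$ is a constant of modulus 1. The shift changes the expectation by $o(1)$. Averaging over $k=1,\dots,K$ and applying Cauchy–Schwarz gives

$$|\mathbb EX|\le\mathbb E\Big|\frac1K\sum_{k=1}^K\zeta^k\mathrm e(mkL)\Big|+o(1)\le K^{-1/2}+o(1).$$

Since $K$ is arbitrary, $\mathbb EX\to0$. The last assertion is Weyl's criterion. □

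## 4. Packing constructions

The final packing has three parts. A narrow piece carries the waste forced by the Barnes bound. A long strip beside it wastes almost nothing. A stack above them fills most of the pallet and absorbs the rounding. The *waste* of a packing is its uncovered area.

### 4.1. Stacking layers

A *block* is a pair $(p,q)$ of non-negative integers, and its *step* is $\eta=pa-q$. A *layer of type $(i,j)$* on this block consists of

- $i$ columns of $q$ boxes, each column of width $a$ and height $q$;
- $j$ columns of $p$ boxes, each column of width $1$ and height $pa$.

It has $iq+jp$ boxes. The *short* columns have height $h=\min\{pa,q\}$ and the *tall* ones have height $h+|\eta|$.

A *profile* for a packing in a strip of width $\ell$ is a step function $F$ on $[0,\ell)$ whose graph lies above all the boxes. Its waste is the uncovered area below the graph. Put $\operatorname{osc}F=\max F-\min F$ and $F^c(x)=\max\{F(y):|y-x|\le c\}$.

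If $F$ has $s$ pieces, then so has $F^c$ at most, because the leftmost maximising piece moves to the right as $x$ increases. Also $\operatorname{osc}F^c\le\operatorname{osc}F$ and $\int F^c\le\int F+2cs\operatorname{osc}F$.

**Lemma 5.** *Let $F$ be a profile. Take $N$ layers on one block, each of total width at most $\ell$, whose tall columns have total widths $\tau_1,\dots,\tau_N$. Suppose that $[0,\ell)$ is divided into at most $s$ intervals on which $F$ is constant. Let $T_1,\dots,T_N$ be unions of these intervals, with $|T_r|\ge\tau_r+4aNs$. Then the layers can be added so that $G^{aN}$ is a profile, where*

$$G=F+Nh+|\eta|\sum_{r=1}^N\mathbf 1_{T_r}.$$

**Proof.** Define $G_r$ like $G$, using the first $r$ layers, and assume that $G_{r-1}^{a(r-1)}$ is a profile. Trim $aN$ from both ends of each interval in $T_r$, and call what remains its *core*.

Lay the columns of layer $r$ side by side from the left. Use a tall column whenever one remains and fits inside a core. Otherwise use a short one, borrowing extra short columns if necessary. While tall columns remain, they cover all but at most $2aN+2a\le4aN$ of each interval in $T_r$. So all of them are placed. Then delete the surplus short columns or append the missing ones. In either case the layer ends at or before $\ell$.

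Rest each column on the current profile. Over a core, that profile equals $G_{r-1}$, so a tall column reaches height exactly $G_r$. A short column has width at most $a$, so it stays below $G_{r-1}^{ar}+h\le G_r^{ar}$. □

Call $\ell$ *balanced* if $\ell=ia+j$ for integers $i,j$ with $ia\ge\ell/3$ and $j\ge\ell/3$.

**Lemma 6.** *Let $\ell=ia+j$ be balanced, let $F$ be a profile with at most $s$ pieces, and take a block of step $\eta\neq0$. Suppose that*

$$N\ge4(\operatorname{osc}F/|\eta|+2),\qquad 48a(s+1)N^2\le\ell .$$

*Then $N$ layers of type $(i,j)$ can be added so that the new profile has at most $s+1$ pieces and oscillation at most $|\eta|$. The waste grows by at most $6a(s+1)N^3|\eta|$.*

**Proof.** Let $\tau$ be the total width of the tall columns in a layer. Put $e=4a(s+1)N^2$ and $\mu=(\tau+e)/\ell$, so that $1/3\le\mu\le3/4$.

Start with $d=0$. Repeatedly add 1 to $d$ on a piece where $F+|\eta|d$ is lowest, until $d$ has mean $\mu N$. The last addition may use only an initial part of a piece.

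Wherever $d>0$, the function $F+|\eta|d$ is within $|\eta|$ of its minimum. Hence $\operatorname{osc}d\le1+\operatorname{osc}F/|\eta|<N/4$. Therefore $0<d<N$ everywhere, and $\operatorname{osc}(F+|\eta|d)\le|\eta|$.

Cut each of the at most $s+1$ pieces into $N$ equal parts. Put the $k$th part into $T_k,\dots,T_{k+d-1}$, with indices modulo $N$. Then $\sum_r\mathbf 1_{T_r}=d$ and $|T_r|=\tau+e$. Apply Lemma 5 with $(s+1)N$ intervals. The waste grows by at most $Ne|\eta|+2aN(s+1)|\eta|$. □

We can now fill a long strip, provided that its length is nearly a common multiple of $a$ and 1. The tolerance does not depend on the width of the strip.

**Lemma 7.** *For each $\varepsilon\in(0,1)$ there are $\rho>0$ and $\ell_0$ such that, if $\ell\ge\ell_0$ is balanced, $Y\ge\ell^{1.1}$ and $|\pi(Y)|<\rho$, then*

$$\mathrm{OPT}(\ell,Y)\ge\lfloor\ell Y/a-\varepsilon\rfloor .$$

**Proof.** Put $\bar N_k=15(|\eta_{k-1}/\eta_k|+1)$. By (T1), $|\eta_k|$ decays exponentially, while $\bar N_k=\exp(o(k))$. By (T2) we can fix $k_0$ such that

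$$q_{k_0}|\eta_{k_0}|\le\varepsilon/2,\qquad \sum_{k\ge k_0}6a(k+3)\bar N_k^3|\eta_k|\le\varepsilon/4 .$$

Write $p,q,\eta$ for $p_{k_0},q_{k_0},\eta_{k_0}$, and let $\rho=|\eta|/100$. Let $\ell=ia+j$. Choose integers $P,Q$ with $Pa$ and $Q$ within $\rho$ of $Y$. Put

$$M=\lfloor\ell Y/a-\varepsilon\rfloor,\qquad m=M-iQ-jP .$$

Then $a|m|\le\rho\ell+2a$.

*The first layer.* As $p$ and $q$ are coprime, the equation $i'q+j'p=iq+jp+m$ has integer solutions. Consecutive solutions differ in length by $|\eta|$, so we can choose one with $\sigma=\ell-i'a-j'\in[0,|\eta|)$. We shall use the identity

$$a(i'q+j'p)=q(i'a+j')+\eta j'. \tag{2}$$

It gives $\eta(j'-j)=am+q\sigma$, whence $|j'-j|\le\ell/100+O(1)$. So $i',j'\ge0$ for large $\ell$. Place a layer of type $(i',j')$ on the block $(p,q)$, with its tall columns first. It has a profile with two pieces, oscillation $|\eta|$ and waste at most $q|\eta|$.

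*Levelling.* For $k=k_0,k_0+1,\dots$ in turn, choose the integer $N_k$ so that

$$E_k=Pa-Q-\sum_{r=k_0}^kN_r\eta_r\quad\text{satisfies}\quad 14\le-E_k/\eta_k<15 .$$

Since $|Pa-Q|\le2\rho$, we have $N_{k_0}\in\{14,15\}$. For $k>k_0$, the alternating signs give

$$14(|\eta_{k-1}/\eta_k|+1)\le N_k\le\bar N_k .$$

Stop at the first index $K$ with $\ell|\eta_K|\le\varepsilon/100$. Then $K=O(\log\ell)$, $p_K=O(\ell)$, and all these $N_k$ are $\ell^{o(1)}$.

For large $\ell$, Lemma 6 therefore lets us add $N_{k_0}-1$ layers of type $(i,j)$ on $(p,q)$, and then $N_k$ such layers on $(p_k,q_k)$ for $k=k_0+1,\dots,K$. This adds at most $\varepsilon/4$ to the waste.

*The last layer.* The pair $(P,Q)-\sum_kN_k(p_k,q_k)$ is non-negative, because $Y\ge\ell^{1.1}$. It is a block of step $E_K$. Put one layer of type $(i,j)$ on this block at the maximum height of the profile, and close the packing with a horizontal line. This adds waste at most $16\ell|\eta_K|<\varepsilon/4$.

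We have packed $iQ+jP+m=M$ boxes into a rectangle of width $\ell$ and area at most $aM+\varepsilon\le\ell Y$. □

### 4.2. Attaining the Barnes waste

The same holes must account for both $B_a$ and $B_1$. We first arrange this for integer boxes. The statement is in the spirit of Barnes (1979), but we need a size bound that is uniform in the box. The proof uses the boundary words of Conway and Lagarias (1990), in a free product of cyclic groups as in Kenyon (1996), to construct a packing.

**Lemma 8.** *For all positive integers $u,u',c$ there is a constant $K$ with the following property. Let $\alpha,\alpha'$ be coprime positive integers, let $D=\alpha\alpha'$, and let $\sigma,\sigma'\in\{1,-1\}$. Let $r,r',\delta\le D$ be positive integers with $ur=u'r'+c\alpha'$. Then $\alpha\times\alpha'$ boxes can be packed with waste $ur\delta$ in some integer pallet $X\times Y$ with $D\le X,Y\le KD$ and*

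$$(X,Y)\equiv\sigma(r,u\delta)\pmod\alpha,\qquad (X,Y)\equiv\sigma'(r',u'\delta)\pmod{\alpha'} .$$

**Proof.** Divide $[0,ur]$ into $u$ intervals of length $r$. Divide it also into $u'$ intervals of length $r'$ followed by $c$ intervals of length $\alpha'$. Let $\xi_1,\dots,\xi_m$ be the lengths in the common refinement, so that $m\le u+u'+c$.

*Basic rectangles.* The *label* of an integer rectangle is its pair of sides modulo $D$. A label is *free* if one entry is zero, or if one entry is divisible by $\alpha$ and the other by $\alpha'$. A rectangle with a free label and sides at least $D$ can be tiled. This is clear in the second case. In the first, every integer at least $D$ is a non-negative combination of $\alpha$ and $\alpha'$.

Let $(X_k,Y_k)$ be the label congruent to $-(\xi_k,\delta)$ modulo $\alpha$ and to $(\xi_k,\delta)$ modulo $\alpha'$. Choose multiples $P,P'$ of $\alpha$ and multiples $Q,Q'\in[0,D)$ of $\alpha'$ with $P-Q=\xi_k$ and $P'-Q'=\delta$. Two $P\times Q'$ rectangles and two $Q\times P'$ rectangles form the familiar pinwheel around a $\xi_k\times\delta$ hole. The pinwheel has label $(X_k,Y_k)$. Adding strips of width $D$, we can pack any rectangle with this label and sides at least $4D$ with waste $\xi_k\delta$.

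*An identity.* Let $\Gamma$ be the group generated by symbols $x(z),y(z)$ for $z\in\mathbb Z_D$. The relations are $x(z)x(z')=x(z+z')$, $y(z)y(z')=y(z+z')$, and $x(z)y(z')=y(z')x(z)$ for each free label $(z,z')$. By the Chinese remainder theorem,

$$\Gamma=(\mathbb Z_\alpha*\mathbb Z_\alpha)\times(\mathbb Z_{\alpha'}*\mathbb Z_{\alpha'}).$$

Put $C(z,z')=y(z')x(z)y(-z')x(-z)$. Then $C(-z,-z')$ is conjugate to $C(z,z')$. Also $C(z_1+z_2,z')$ is a product of conjugates of $C(z_1,z')$ and $C(z_2,z')$, and similarly in the second argument.

Let $(X,Y)$ be the label prescribed in the lemma. In the first factor of $\Gamma$, the element $C(X,Y)$ is a product of $u$ conjugates of $C(r,\delta)$. In the second, it is a product of $u'$ conjugates of $C(r',\delta)$, followed by $c$ copies of $C(\alpha',\delta)=1$. In each factor it is therefore a product of conjugates of $C(\xi_1,\delta),\dots,C(\xi_m,\delta)$, in this order. Pairing the conjugating elements gives

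$$y(Y)x(X)=\Big(\prod_{k=1}^mg_kC(X_k,Y_k)g_k^{-1}\Big)x(X)y(Y), \tag{3}$$

where the $g_k$ are words of length bounded in terms of $u,u',c$.

*A dissection.* We realise (3) by moving a path across the unit square. Finitely many abscissae and ordinates are marked with elements of $\mathbb Z_D$. Initially 0 has mark 0, while 1 has mark $X$ as an abscissa and $Y$ as an ordinate.

A monotone path from $(0,0)$ to $(1,1)$, made of horizontal and vertical steps between marked coordinates, spells a word. A step along which the mark changes by $z$ spells $x(z)$ if horizontal and $y(z)$ if vertical. We allow three moves:

- merge two consecutive parallel steps;
- split a step at a new coordinate, with any mark;
- *swap* $x(z)y(z')$ into $y(z')x(z)$, sweeping out a rectangle of label $(z,z')$.

Start along the bottom and right sides, with the word $x(0)x(X)y(Y)y(0)$, and keep the two outer steps as reservoirs. A new $x(0)$ can be split off the first reservoir and moved forwards to any position. It passes vertical steps by free swaps, and horizontal steps by merging and splitting. It can be discarded by moving it to the very end. Symmetrically, $y(0)$ can be supplied and discarded by moving backwards.

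We can thus insert or delete a letter next to its inverse anywhere between the reservoirs. We can also reverse a free swap, by

$$yx\to xx^{-1}yx\to xyx^{-1}x\to xy .$$

So every relation of $\Gamma$ is available in both directions, and sweeps out only free rectangles.

Insert the trivial word $\prod_kg_k\,x(X_k)y(Y_k)y(-Y_k)x(-X_k)\,g_k^{-1}$ before $x(X)y(Y)$, and swap each $x(X_k)y(Y_k)$ once. By (3), we can reduce the result to $y(Y)x(X)$. A bounded number of moves suffices: split each letter into its two components, sort the components, and cancel in each free product. Finally, discard the reservoirs.

The path now follows the left and top sides. The square has been dissected into boundedly many rectangles, one with label $(X_k,Y_k)$ for each $k$ and the rest free.

Number the marked abscissae from zero in increasing order. Replace the $k$th by the integer in $[5kD,(5k+1)D)$ that is congruent to its mark, and treat the ordinates likewise. Every rectangle now has sides at least $4D$. The total waste is $\sum_k\xi_k\delta=ur\delta$. □

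**Lemma 9.** *Let $(z,w)\in\mathbb T^2$ and $\varepsilon,\rho>0$. There are $L_0,W_0$, both non-negative integer combinations of $a$ and $1$, such that $|\pi(L_0)-z|<\rho$, $|\pi(W_0)-w|<\rho$ and*

$$\mathrm{OPT}(L_0,W_0)\ge L_0W_0/a-\beta(z,w)-\varepsilon .$$

**Proof.** Choose signs $\sigma,\sigma'$ and numbers $r,s,r',s'\ge0$ such that $(z,w)$ equals $\sigma(r,s)$ modulo $a$ and $\sigma'(r',s')$ modulo 1, with $rs=B_a$ and $r's'=B_1$. Suppose first that $rs\ge r's'$.

After an arbitrarily small perturbation, we may assume that all four numbers are positive, that $s=u\delta$ and $s'=u'\delta$ with $u,u'$ coprime integers, and that $c=ur-u'r'$ is a positive integer. To do this, make $rs>r's'$, take $u$ to be a large prime, adjust $s'$, and then increase $r$ by less than $1/u$.

Let $q/p$ run through convergents with step $\eta>0$ and $q\eta\to0$. There are integers $\hat r=pr+O(1)$, $\hat r'=pr'+O(1)$ and $\hat\delta=p\delta+O(1)$ with $u\hat r-u'\hat r'=cp$. Apply Lemma 8 to them with $(\alpha,\alpha')=(q,p)$, and scale the packing by $a/q$.

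The boxes become $a\times(1+\eta/q)$, and there are at most $K^2pq$ of them. Shrinking them to $a\times1$ adds waste at most $K^2ap\eta=o(1)$. The total waste therefore tends to $ur\delta=rs$.

Under the scaling, multiples of $q$ become multiples of $a$. Multiples of $p$ that are $O(pq)$ become integers up to $O(\eta)$. So the residues of the sides tend to $\sigma(r,s)$ modulo $a$ and to $\sigma'(r',s')$ modulo 1. Finally, apply the perfect partition reduction, which by (1) changes the sides by $o(1)$.

If $r's'>rs$, make $u'r'-ur$ a positive integer multiple of $a$, approximate $q/a$ times the data by integers, and take $(\alpha,\alpha')=(p,q)$. The rest is unchanged. □

Write $\rho$ and $\ell_0$ for the constants that Lemma 7 assigns to $\varepsilon$.

**Lemma 10.** *Let $0<\varepsilon<1/4$. Almost every $(z,w)\in\mathbb T^2$ has an open neighbourhood $U$ and an associated number $\ell$ such that, whenever $(\pi(L),\pi(Y))\in U$ and $Y$ is large enough,*

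$$|\pi(L-\ell)|<\rho,\qquad \mathrm{OPT}(\ell,Y)\ge\ell Y/a-\beta(L,Y)-5\varepsilon .$$

**Proof.** Write $w=(w_1,w_2)$. We may assume that $1,a,w_2$ are rationally independent. Take $L_0=i_0a+j_0$ and $W_0$ from Lemma 9, with $\rho/2$ in place of $\rho$. Fix $\gamma>0$ with $2\gamma<\rho/2$ and $2\gamma W_0<\varepsilon$.

Choose a large integer $q''$ lying less than $\gamma$ above a multiple of $a$. The numbers $1,a,w_2-W_0$ are rationally independent. By Kronecker's theorem there is an integer $p'=q''/a+O(1)$, with a constant independent of $q''$, such that $0<p'a\bmod1<\gamma$ and

$$(i_0+p')(w_2-W_0)+(j_0+q'')(w_1-W_0)/a\in(\varepsilon,2\varepsilon)\pmod1. \tag{4}$$

Put $\ell=L_0+p'a+q''$. For large $q''$, this is balanced and at least $\ell_0$. Also $|\pi(\ell)-z|<\rho$.

Pack $\ell\times W_0$ using Lemma 9 and two sideways layers, of thicknesses $p'a$ and $q''$, whose type is the partition of length $W_0$. Their steps are smaller than $\gamma$ in absolute value. So this rectangle holds at least $\ell W_0/a-\beta(z,w)-2\varepsilon$ boxes.

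If $\pi(Y)$ is close to $w$, then $|\pi(Y-W_0)|<\rho$. By (4), the fractional part of $\ell(Y-W_0)/a$ then lies in $(\varepsilon,2\varepsilon)$. For large $Y$, Lemma 7 puts at least $\ell(Y-W_0)/a-2\varepsilon$ boxes in the remaining rectangle. Finally, take $U$ so small that $|\pi(L-\ell)|<\rho$ and $\beta$ varies by less than $\varepsilon$ on it. □

## 5. Optimality of the bounds

The main result can now be assembled.

**Theorem 2.** *Let $b=1$ and let $a>1$ be typical, as almost every $a$ is. Let $(L,W)=n(\lambda_1,\lambda_2)$, where $(\lambda_1,\lambda_2)$ has any fixed density on $(0,\infty)^2$. With probability tending to one as $n\to\infty$,*

$$\mathrm{OPT}=\text{packing bound}=\lfloor R\rfloor .$$

**Proof.** Every density is an $L^1$ limit of finite mixtures of uniform densities on rectangles. So it suffices to treat the model of Section 3. Fix $\varepsilon\in(0,1/10)$.

*Exceptional instances.* Choose a compact set of measure at least $1-\varepsilon$ in $\mathbb T^2$ to all of whose points Lemma 10 applies. Cover it by finitely many of the neighbourhoods $U$. By (T2), choose a convergent $q/p$ with

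$$p=n^{0.8+o(1)},\qquad 0<q\eta<\varepsilon/2,\qquad \eta=pa-q=n^{-0.8+o(1)} .$$

With probability at least $1-2\varepsilon-o(1)$, the following all hold.

1. $L$ and $W$ are regular.
2. Both $(\pi(L),\pi(W))$ and $(\pi(W),\pi(L))$ lie in the compact set.
3. For each of the finitely many numbers $\ell$, the first $\lceil\log n\rceil$ multiples of $p(L-\ell)$ meet every open arc of length $\varepsilon$ modulo 1, and likewise with $W$ in place of $L$.

For the third item, note that $p(L-\ell)$ is asymptotically uniform modulo 1, and that the multiples of any irrational number are dense.

Take the points given by Lemma 3. By symmetry we may assume that $(f,g)$ is integral.

*The bottom strip.* Choose integers $v,v'$ such that $(f-vp)a$ and $g-v'q$ are both $(1+o(1))n^{0.9}$. They are positive by Lemma 3(a). For fixed $v'$, at least $\lceil\log n\rceil$ consecutive values of $v$ are available. Put $N=v+v'=n^{0.2+o(1)}$ and

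$$W_2=vpa+v'q=Nq+v\eta,\qquad W_1=fa+g-W_2 .$$

Then $W_1$ is balanced and $W_1+W_2\le W$. Also $|\pi(W-W_1)|\le N\eta+o(1)=o(1)$.

For large $n$, one of our neighbourhoods $U$ therefore contains $(\pi(L),\pi(W_1))$ for all the available $v$. Let $\ell$ be its associated number. Increasing $v$ by 1 decreases $(L-\ell)W_1/a$ by $p(L-\ell)$. By item 3 we can choose $v$ so that $(L-\ell)W_1/a$ has fractional part in $(\varepsilon,2\varepsilon)$.

Apply Lemma 10 to $\ell\times W_1$. Apply Lemma 7, sideways, to $(L-\ell)\times W_1$, noting that $W_1^{1.1}=O(n^{0.99})$. The strip $L\times W_1$ receives at least

$$LW_1/a-\beta(L,W)-7\varepsilon-o(1) \tag{5}$$

boxes.

*The stack.* We claim that $L\times W_2$ holds $M=\lfloor L^-W_2/a-\varepsilon\rfloor$ boxes. Choose integers $I,J$ with

$$qI+pJ=M,\qquad vL-8aN^3-q<J\le vL-8aN^3 .$$

We have $M=NpL-O(n)$, so $qI\ge v'pL-O(n)>0$. Also $v/N=fa/W+O(n^{-0.1})$, so Lemma 3(a) gives $J/N=j+O(n^{0.9})$. By identity (2),

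$$q(aI+J)=aM-\eta J\le NqL^--a\varepsilon+\eta(8aN^3+q)\le NqL^- ,$$

since $N^3\eta\to0$ and $q\eta<\varepsilon/2$.

Thus $(I,J)/N$ lies in the lattice polygon described in Lemma 3(c). Every lattice polygon has a triangulation into unimodular triangles. Expanding $(I,J)$ in the vertices of the triangle that contains $(I,J)/N$ writes it as a sum of $N$ partitions $(i_r,j_r)$ of $L$, each with $j_r\le L-n^{0.98}$.

Take layers of these types on the block $(p,q)$. Together they have $M$ boxes, and the tall columns of layer $r$ have total width $j_r$.

Following the wrap-around rule of McNaughton (1959), lay consecutive arcs $T_r$ of lengths $j_r+8aN^2\le L$ around the circle $\mathbb R/L\mathbb Z$. Their ends divide $[0,L)$ into at most $2N$ intervals. Their total length is $J+8aN^3\le vL$, so no point is covered more than $v$ times. By Lemma 5, with $F=0$, the layers fit below height $Nq+v\eta=W_2$. This proves the claim.

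*The count.* By Lemma 3(b), $L^-W_2/a\ge A-LW_1/a-o(1)$. The number of boxes in the bottom strip is an integer, so it may be added inside the floor that defines $M$. With (5), this gives

$$\mathrm{OPT}\ge\lfloor A-\beta(L,W)-8\varepsilon-o(1)\rfloor\ge\lfloor R-9\varepsilon\rfloor .$$

By Lemma 4, $\{R\}<9\varepsilon$ has probability $9\varepsilon+o(1)$. So $\mathrm{OPT}\ge\lfloor R\rfloor$ with probability at least $1-11\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, Theorem 1 completes the proof. □

**Corollary 1.** *Choose integers $a,b\in\{1,\dots,S\}$ and $L,W\in\{1,\dots,nS\}$ independently and uniformly, exchanging $a$ and $b$ if necessary. If $n\to\infty$ and $S/n^2\to\infty$, then with probability tending to one the packing bound is optimal and the polynomial algorithm of Theorem 1 returns the optimum.*

**Proof.** Generate the data by rounding up a uniform point of $(0,nS]^2\times(0,S]^2$. For the real instance, condition on $(a/S,b/S)$. Theorem 2 and bounded convergence show that $\mathrm{OPT}=\lfloor R\rfloor$ with probability tending to one.

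Fix $\varepsilon>0$ and suppose that $a,b\ge\varepsilon S$. Only $O(n^2)$ pairs $(i,j)$ can be partitions. Rounding changes each $L-ia-jb$ and $W-ia-jb$ by $O(n)$, and so changes the status of a given pair with probability $O(1/S)$. With probability $1-O(n^2/S)$, the two instances have the same partitions, and hence the same OPT and $R$. Now let $\varepsilon\to0$. □

Letchford and Amaral tested six other bounds. The strongest is their *hybrid* bound, the minimum of the Barnes bound for $(L',W')$ and the bound of Isermann (1987). With $b=1$, the latter is the rounded maximum of $\sum ix_{ij}+\sum fy_{fg}$. The variables are non-negative and indexed by the partitions of $L$ and $W$, and the constraints are

$$\sum x_{ij}\le W',\qquad\sum y_{fg}\le L',\qquad a\sum ix_{ij}=\sum gy_{fg},\qquad\sum jx_{ij}=a\sum fy_{fg} .$$

**Theorem 3.** *Let $a$ be typical and let $(L,W)$ follow the uniform model of Section 3.*

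*(i) The probability that the best area bound $\lfloor A\rfloor$ is optimal tends to*

$$1-\mathbb E\min\{1,\max\{aZ,Z'/a\}\}\le11/12 .$$

*Here $Z,Z'$ are independent copies of $\min\{rs,(1-r)(1-s)\}$, with $(r,s)$ uniform on the unit square.*

*(ii) The probability that the hybrid bound is optimal does not tend to one.*

**Proof.** For (i), $\beta$ converges in distribution to $\max\{aZ,Z'/a\}$, and $\mathbb EZ=1/12$. By Theorem 2 and Lemmas 3 and 4, the failure probability is $\Pr(\{R\}+\beta\ge1)+o(1)$, which tends to the stated expectation.

For (ii), suppose that $L,W$ are regular, and put $\mu=j/L$ in Lemma 3. By parts (a) and (c),

$$\big((1-\mu)L^-/a,\ \mu L^-\big)\in\Pi_L,\qquad\big(\mu W^-/a,\ (1-\mu)W^-\big)\in\Pi_W .$$

Write these points as convex combinations of partitions, and multiply the weights by $W^-$ and $L^-$, respectively. This gives a feasible solution of Isermann's program with value $L^-W^-/a\ge R+\beta-o(1)$.

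Next let $C$ bound $\lambda_1$ and $\lambda_2$, put $c=1/(4C)$, and restrict to the sequence $n=p_{k+1}/C$. By the best approximation property of convergents, the lengths of distinct partitions differ by at least $|\eta_k|>2c/n$.

Let $\mathcal E_n$ be the event that $L$ has a partition with $ia\ge2L/3$ and slack below $c/n$, and that $W$ has one too. For each side this condition holds on order $n^2$ disjoint intervals of length $c/n$. Hence $\Pr(\mathcal E_n)\ge c_1>0$.

Adding a fixed multiple of $a$ to $W$ affects the event only through partitions with $fa=2W/3+O(1)$ and slack below $c/n$. Such a partition exists with probability $O(1/n)$, so Lemma 4 applies.

On $\mathcal E_n$, the two partitions $(i,j)$ and $(f,g)$ attain $h_L$ and $h_W$ both at $a$ and at $t=a-c/(Cn^2)$. For large $n$, therefore,

$$\frac{L'W'}a-A\ge\Phi(a)-\Phi(t)=(a-t)\Big(if-\frac{jg}{at}\Big)\ge\frac{(a-t)LW}{4a^2}\ge c_2>0 .$$

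So the Barnes bound for $(L',W')$ is at least $R+c_2-o(1)$ before rounding.

Fix $\gamma\in(0,\min\{1,c_2/2\})$ so small that $\limsup\Pr(\beta<2\gamma)<c_1/2$. For regular sides and large $n$, both parts of the hybrid bound exceed $\lfloor R\rfloor$ whenever $\mathcal E_n$ holds, $\beta\ge2\gamma$ and $\{R\}>1-\gamma$. By Lemma 4, this has probability at least $\gamma c_1/2-o(1)$ along our sequence. □

## 6. Conclusions

For almost every box, the packing bound is optimal on almost all large pallets, and it is the only one of the seven bounds tested by Letchford and Amaral with this property. On these instances the linear program is not needed to find the optimum. It is enough to minimise the area over relaxed instances and then apply the Barnes bound.

Our results concern probabilities and say nothing about the worst-case error. We have not obtained a rate of convergence, and the algorithm of Theorem 1 does not certify that its answer is optimal on a given instance. It also remains open whether Theorem 2 holds for every irrational ratio. The golden ratio, which fails (T2), would be the natural first case to examine.
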